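\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Fixed-endpoint linear quadratic turnpike for spectral fractional diffusion of order $s\leq 1/2$: an arithmetic two-term expansion of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a linear quadratic problem with identity weights for the spectral fractional heat equation of order $0<s\leq 1/2$ on a smooth bounded domain, controlled from a smooth relatively compact subdomain. The system is exponentially stable and approximately controllable. For all endpoints that can be joined in every large time $T$, we obtain a two-term expansion of the value function. For generic targets, its leading coefficient is strictly larger than the value of the static problem. If $s=p/q$ in lowest terms, this coefficient is given by a static problem with polyharmonic constraints of order $p$. The remainder is then exponentially small if $4$ does not divide $q$. If $4$ divides $q$, it is $\mathrm{O}(1/T)$, and this rate is optimal. If $s$ is irrational, the value function is eventually affine in $T$. For suitable fixed data, the leading coefficient is a function of $s$ that is continuous exactly at the irrational numbers.
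\end{abstract}

\section{Introduction and formulation of the problem}

\subsection{Setting}

A\v{s}kovi\'c, Tr\'elat and Zidani \cite{ATZ} proved two large-time expansions of the value function of a linear quadratic (LQ) problem in a Hilbert space. With both endpoints fixed, they assume exact controllability and group generation. They point out that this excludes heat equations, which are only approximately controllable. With a free final state, an analytic semigroup, stabilizability and detectability are enough. One may expect that the latter assumptions, together with approximate controllability, also give the fixed-endpoint expansion whenever the endpoints can be joined. We show on a standard equation that both its leading term and its exponential remainder can then fail, and we determine what replaces them.

Let $\Omega\subset\R^d$, $d\geq 1$, be a bounded connected open set, and let $\omega$ be a nonempty open set with $\overline\omega\subset\Omega$. Both have smooth boundaries. We set $X=L^2(\Omega)$ and $U=L^2(\omega)$, and we regard $U$ as a subspace of $X$ by extension by zero. These spaces are real and are complexified when needed. The norms of $X$ and of $X\times U$ are written $\Vert\cdot\Vert$. Let $\Lambda=-\Delta$ be the Dirichlet Laplacian on $\Omega$, with eigenvalues $0<\lambda_1\leq\lambda_2\leq\cdots$ and an orthonormal basis of eigenfunctions $(e_k)$. Given $s\in(0,1/2]$, we consider the control system
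\begin{equation}\label{syst}
\dot y(t)=-\Lambda^s y(t)+u(t),\qquad u(t)\in U .
\end{equation}
A \emph{trajectory} is a pair $(y,u)$ where $u$ is square integrable and $y$ is a mild solution of \eqref{syst}. Given targets $y_d\in X$ and $u_d\in U$, the \emph{value function} is
\begin{equation}\label{value}
V_T(y_0,y_1)=\inf\ \frac12\int_0^T\left(\Vert y(t)-y_d\Vert^2+\Vert u(t)-u_d\Vert^2\right)dt ,
\end{equation}
the infimum being taken over the trajectories such that $y(0)=y_0$ and $y(T)=y_1$. When it is finite, it is attained at a unique trajectory $(y_T,u_T)$.

We call $(y_0,y_1)$ \emph{feasible} if $V_T(y_0,y_1)<+\infty$ for all large $T$. This is necessary for an expansion to make sense, and it is our only assumption on the endpoints. For instance, $(0,0)$ is feasible.

\subsection{The static problem and the expected expansion}

\subsubsection{Static problem}
The equilibria of \eqref{syst} are the pairs $(\Lambda^{-s}w,w)$ with $w\in U$. The static problem is
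\begin{equation}\label{static}
\bar V=\min_{w\in U}J(w),\qquad J(w)=\frac12\left(\Vert\Lambda^{-s}w-y_d\Vert^2+\Vert w-u_d\Vert^2\right).
\end{equation}
We denote its minimizer by $\bar u$ and set $\bar y=\Lambda^{-s}\bar u$.

\subsubsection{Known expansions}
For an exactly controllable group, \cite[Theorem 1]{ATZ} states that
\begin{equation}\label{expected}
V_T(y_0,y_1)=T\bar V+V_f(y_0)+V_b(y_1)+\mathrm{O}(e^{-\nu T})
\end{equation}
for some $\nu>0$, where $V_f$ and $V_b$ are the values of a forward and of a backward stabilization problem towards $\bar y$. Related finite-dimensional results are in \cite{ATZ2,EKPZ}.

The operator $A=-\Lambda^s$ is selfadjoint, has compact resolvent, and generates an exponentially stable analytic semigroup. The control operator is bounded. Hence \eqref{syst} satisfies the assumptions of \cite[Theorem 2]{ATZ}, and with a free final state its value is $T\bar V+\mathrm{const}+\mathrm{O}(e^{-\nu T})$. Since eigenfunctions of $\Lambda$ are analytic in $\Omega$, the system is also approximately controllable in any time.

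\section{An arithmetic expansion of the value function. Main result}

\subsection{A comment on earlier work}

In the Hilbert space theory of \cite{ATZ,GL,TZZ}, the turnpike of an autonomous problem is the static optimum. With terminal constraints, the time-averaged value is identified in \cite{TZ} under the assumption that the optimal set can be reached and left exactly. Polynomial turnpike estimates are obtained in \cite{HZ,ZT} for weakly controllable oscillating systems, again around the static optimum. In the present paper the system is exponentially stable, and it is the terminal constraint that moves the turnpike and slows down the convergence.

The fractional heat equation is null controllable when $s>1/2$ (see \cite{MZ,Miller}). Negative results for $s\leq1/2$ are given in \cite{MZ} for controls with a fixed spatial profile, by means of M\"untz's theorem, and in \cite{Koenig} for distributed controls in model geometries. The work closest to Proposition \ref{prop_eq} below is that of Hartmann and Koenig \cite{HK}. For $s=1/2$ on the circle, they characterize the sufficiently regular states that can be steered to zero, and this covers equilibria. We are not aware of an earlier result in which the numerator or the denominator of $s$ governs the large-time behavior of an optimal control problem.

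\subsection{Restricted static problem}

Whenever we write $s=p/q$, the positive integers $p$ and $q$ are coprime. We define
\begin{equation}\label{defK}
K_s=\begin{cases}\Delta^p H^{2p}_0(\omega)&\text{if } s=p/q,\\ \{0\}&\text{if $s$ is irrational.}\end{cases}
\end{equation}
By elliptic regularity and smoothness of $\omega$, we have $H^{2p}_0(\omega)=D(\Lambda^p)\cap U$. Hence $K_{p/q}$ is closed, and it is the orthogonal complement in $U$ of the polyharmonic functions $\{h\in U\mid\Delta^ph=0\text{ in }\omega\}$. In particular $K_s\neq U$. If $\omega$ is an interval, $K_{p/q}$ consists of the functions whose first $2p$ moments vanish.

Let $\cE(y_0,y_1)$ be the set of all $w\in U$ such that $y_0$ can be steered to $\Lambda^{-s}w$, and $\Lambda^{-s}w$ to $y_1$, exactly and in finite time.

\begin{proposition}\label{prop_eq}
If $0<s\leq1/2$ and $(y_0,y_1)$ is feasible, then $\cE(y_0,y_1)=w_0+K_s$ for some $w_0\in U$. In particular, $\cE(0,0)=K_s$.
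\end{proposition}

The \emph{restricted static problem} is
\begin{equation}\label{restricted}
\tilde V=\min_{w\in\cE(y_0,y_1)}J(w).
\end{equation}
We denote its minimizer by $\tilde u$ and set $\tilde y=\Lambda^{-s}\tilde u$. Unlike $\bar V$, the number $\tilde V$ depends on the endpoints.

\subsection{Forward and backward transfer problems}

In place of the stabilization problems of \cite{ATZ}, we use exact transfers in free time:
$$
\tilde V_f(y_0)=\inf_{S>0}\big(V_S(y_0,\tilde y)-S\tilde V\big),\qquad
\tilde V_b(y_1)=\inf_{S>0}\big(V_S(\tilde y,y_1)-S\tilde V\big).
$$
A trajectory can wait at $\tilde y$ at the cost $\tilde V$ per unit time, so both infima are monotone limits as $S\to+\infty$.

\subsection{Main result}

\begin{theorem}\label{thm1}
Let $0<s\leq1/2$ and let $(y_0,y_1)$ be feasible. Then $\tilde V_f(y_0)$ and $\tilde V_b(y_1)$ are finite, and
\begin{equation}\label{expansion}
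V_T(y_0,y_1)=T\tilde V+\tilde V_f(y_0)+\tilde V_b(y_1)+r_T ,
\end{equation}
where, as $T\to+\infty$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $s$ is irrational, $r_T=0$ for all large $T$;
\item if $s=p/q$ and $4\nmid q$, $r_T=\mathrm{O}(e^{-\nu T})$ with $\nu>0$ depending only on $s$ and $\lambda_1$;
\item if $s=p/q$ and $4\mid q$, $r_T=\mathrm{O}(1/T)$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm2} in Section \ref{sec_lower} shows that the rate in (iii) cannot be improved. Thus the remainder is always exponentially small for $s=1/2$, $1/3$ or $1/5$, but not for $s=1/4$ or $3/8$. The next two propositions describe the leading coefficient and the optimal trajectory.

\begin{proposition}\label{prop_slope}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Fix $s\in(0,1/2]$ and a feasible pair. Then $\tilde V>\bar V$ for all $(y_d,u_d)$ outside a proper closed affine subspace of $X\times U$.
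\item Let $y_d=0$, and assume that $\Delta^pu_d\neq0$ in $\omega$ for every $p\geq1$ (for instance, $u_d(x)=e^{x_1}$). Then the function
$$
\gamma(s)=\lim_{T\to+\infty}\frac{V_T(0,0)}{T},\qquad 0<s\leq 1/2,
$$
equals $\frac12\Vert u_d\Vert^2$ at irrational points and is strictly smaller at rational points. It is continuous at every irrational point and discontinuous at every rational point.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop_traj}
Under the assumptions of Theorem \ref{thm1}, there exist $a_\infty\in L^2(0,+\infty;X\times U)$ and $b_\infty\in L^2(-\infty,0;X\times U)$ such that
$$
\int_0^T\big\Vert (y_T(t),u_T(t))-(\tilde y,\tilde u)-a_\infty(t)-b_\infty(t-T)\big\Vert^2dt
$$
satisfies the estimates stated for $r_T$ in \textup{(i)}, \textup{(ii)} and \textup{(iii)}.
\end{proposition}

There is therefore a turnpike, but in general it is not the solution of the static problem \eqref{static}.

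\begin{remark}
Two usual approximations miss this turnpike.

First, replace the terminal condition by $\Vert y(T)-y_1\Vert\leq\eta$, with any $\eta>0$. The value is then $T\bar V+\mathrm{O}(1)$. The lower bound comes from the problem with free final state. For the upper bound, apply $\bar u$ on $[0,T-1]$, and then a fixed control that brings $\bar y$ within $\eta/2$ of $y_1$.

Second, project the state and $y_d$ onto $e_1,\dots,e_N$. The resulting system is controllable by the Hautus test, so \eqref{expected} applies to it. Its leading coefficient tends to $\bar V$ as $N\to+\infty$, because the truncations of $\Lambda^{-s}$ converge in norm.
\end{remark}

\section{Proof of Theorem \ref{thm1} and of the propositions}

We first describe all trajectories that go from $0$ to $0$. The expansion then reduces to an approximation problem in a Hilbert space.

\subsection{Preliminary}

We write $\Vert\cdot\Vert_2$ and $\langle\cdot,\cdot\rangle_2$ for norms and scalar products in $L^2$ with respect to time. We set $\cH=L^2(\R;X\times U)$, $\mu_k=\lambda_k^s$ and $\Omega'=\Omega\setminus\overline\omega$. Throughout this section, $f_k$ denotes the coefficient of a function $f$ along $e_k$.

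A \emph{loop} on $[t_0,t_1]$ is a trajectory with $y(t_0)=y(t_1)=0$. Extended by zero, these loops form a closed subspace $\cN[t_0,t_1]$ of $\cH$.

\begin{lemma}\label{lem_feas}
If $(y_0,y_1)$ is feasible, then $\cE(y_0,y_1)\neq\emptyset$.
\end{lemma}

\begin{proof}
Choose $\tau>1$ such that $V_T(y_0,y_1)<+\infty$ for $T\in[\tau-1,\tau]$. Let $\cR$ be the range of the map $f\mapsto\int_0^\tau e^{tA}f(t)\,dt$ on $L^2(0,\tau;U)$. Let $\cR_n$ be the image of the closed ball of radius $n$. It is convex and weakly compact, hence closed in $X$.

The continuous function $c(T)=y_1-e^{TA}y_0$ maps $[\tau-1,\tau]$ into $\cR=\bigcup_n\cR_n$. By Baire's theorem, it maps some interval $[T_1,T_2]$, with $T_1<T_2$, into a single $\cR_n$. Let $x$ be the mean value of $e^{TA}y_0$ over this interval. Then $y_1-x\in\cR_n$ and $Ax=(c(T_1)-c(T_2))/(T_2-T_1)\in\cR$. Write $Ax=\int_0^\tau e^{tA}f(t)\,dt$ and set $F(t)=\int_t^\tau f$. Integrating by parts,
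$$
x=A^{-1}F(0)+\int_0^\tau e^{tA}F(t)\,dt .
$$
With $w=-F(0)$, we get $y_1-\Lambda^{-s}w\in\cR$. Since $\Lambda^{-s}w$ is an equilibrium, it can thus be steered to $y_1$. Finally, $\Lambda^{-s}w-e^{\tau A}y_0=c(\tau)-(y_1-\Lambda^{-s}w)\in\cR$, so $y_0$ can be steered to $\Lambda^{-s}w$.
\end{proof}

\subsection{Hidden moment conditions}

Let $(y,u)\in\cN[0,T]$, and consider the entire function $\hat u(z)=\int_0^Te^{tz}u(t)\,dt$. The condition $y(T)=0$ means that $\hat u_k(\mu_k)=0$ for all $k$. We show that further zeros are forced. For $g\in C^\infty_c(\Omega')$, $z\in\C$ and $\lambda$ outside the spectrum of $\Lambda$, set
$$
H_g(z,\lambda)=\int_\Omega g\,(\Lambda-\lambda)^{-1}\hat u(z)\,dx=\sum_{k\geq1}\frac{g_k\,\hat u_k(z)}{\lambda_k-\lambda}.
$$

\begin{lemma}\label{lem_hidden}
We have
\begin{equation}\label{Hzero}
H_g(e^{s\zeta},e^\zeta)=0\qquad\text{for all $\zeta\in\C$ such that }e^\zeta\notin\{\lambda_k\mid k\geq1\},
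\end{equation}
and
\begin{equation}\label{moments}
\hat u_k(e^{2\pi ins}\mu_k)=0\qquad\forall k\geq1\quad\forall n\in\Z .
\end{equation}
In particular, if $s$ is irrational then $\cN[0,T]=\{0\}$.
\end{lemma}

The argument is related to the entanglement principle of \cite{FKU}, which separates finitely many fractional powers of the Laplacian. Off-diagonal decay of the resolvent, residues and unique continuation of eigenfunctions are combined for that purpose in \cite{LL}. An irrational rotation is used for time-fractional inverse problems in \cite{CJKL}.

We use Carlson's theorem in the following form (see \cite[Section 5.8]{Titchmarsh}). Let $h$ be holomorphic for $\Re\xi>0$ and continuous for $\Re\xi\geq0$, with $|h(\xi)|\leq Ce^{C|\xi|}$. If $|h(i\eta)|\leq Ce^{-c|\eta|}$ for some $c>0$ and all real $\eta$, then $h=0$.

\begin{proof}
For $\Re\xi\geq0$, let $h_k(\xi)=\hat u_k(\xi^{2s})/(\lambda_k-\xi^2)$, with the principal branch. The singularity at $\sqrt{\lambda_k}$ is removable, and
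$$
|h_k(\xi)|\leq\frac{2\sqrt T}{\lambda_1}\,\Vert u_k\Vert_2\,\exp\big(T(|\xi|^2+\lambda_1)^s\big).
$$
Indeed, this is immediate if $|\xi^2-\lambda_k|\geq\lambda_1/2$. Otherwise it follows from the maximum principle for $\hat u_k(\lambda^s)/(\lambda_k-\lambda)$ on the disk $|\lambda-\lambda_k|\leq\lambda_1/2$. By the Cauchy--Schwarz inequality, $h=\sum_kg_kh_k$ converges locally uniformly in the closed half-plane. Since $s\leq1/2$, we get $|h(\xi)|\leq Ce^{T|\xi|}$.

On the imaginary axis we use Agmon's weighted estimate \cite{Agmon}. Let $w\in U$, $\eta\in\R$, $f=(\Lambda+\eta^2)^{-1}w$ and $\varphi=|\eta|\dist(\cdot,\omega)$. Testing the equation for $f$ against $e^{2\varphi}f$ gives
$$
\int_\Omega|\nabla(e^\varphi f)|^2+\int_\Omega(\eta^2-|\nabla\varphi|^2)e^{2\varphi}f^2=\int_\omega w\,e^\varphi f ,
$$
so $\lambda_1\Vert e^\varphi f\Vert\leq\Vert w\Vert$. With $\varrho=\dist(\operatorname{supp}g,\omega)>0$, we obtain
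$$
|h(i\eta)|\leq Ce^{-\varrho|\eta|}\,\Vert\hat u((i\eta)^{2s})\Vert\leq C\exp\big(-\varrho|\eta|+T|\eta|^{2s}\cos(\pi s)\big).
$$
Either $2s<1$ or $\cos(\pi s)=0$, so this is $\mathrm{O}(e^{-\varrho|\eta|/2})$. Hence $h=0$.

This proves \eqref{Hzero} for real $\zeta<\log\lambda_1$. The general case follows by analytic continuation, because the excluded values of $\zeta$ form a closed discrete set.

Let $\lambda$ be an eigenvalue, with eigenprojector $\Pi_\lambda$. Multiply \eqref{Hzero} by $\lambda-e^\zeta$ and let $\zeta\to\log\lambda+2\pi in$. Since $g$ is arbitrary, $\Pi_\lambda\hat u(e^{2\pi ins}\lambda^s)$ vanishes on the nonempty open set $\Omega'$. This function is analytic on the connected set $\Omega$, so it is zero, which gives \eqref{moments}. If $s$ is irrational, each entire function $\hat u_k$ has infinitely many zeros on a circle, and thus $u=0$.
\end{proof}

\subsection{Parametrization of the loops for rational $s$}

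Let $s=p/q$ and $D=-\partial_t$. We define, coefficient by coefficient,
$$
L=D^q-\Lambda^p,\qquad M=-\sum_{j=0}^{q-1}\Lambda^{s(q-1-j)}D^j,\qquad\Gamma\psi=(M\psi,L\psi).
$$
Then $(\partial_t+\Lambda^s)M=L$, and $L$ is a \emph{local} operator. We also set
$$
E_\psi(t)=\sum_{j=0}^{q-1}\Vert\Lambda^{s(q-1-j)}\partial_t^j\psi(t)\Vert^2 .
$$
Let $\cP[t_0,t_1]$ be the space of all $\psi\in L^2(\R;U)$ supported in $[t_0,t_1]$ such that $\psi_k\in H^q(\R)$ for all $k$, $E_\psi\in L^1(\R)$ and $L\psi\in L^2(\R;X)$.

For a smooth function $\chi$ of $t$, the Leibniz formula and $\Lambda\geq\lambda_1$ give the pointwise bounds
\begin{equation}\label{leibniz}
\Vert\Gamma(\chi\psi)-\chi\Gamma\psi\Vert^2\leq C\sum_{j=1}^q|\chi^{(j)}|^2E_\psi,\qquad
E_{\chi\psi}\leq C\sum_{j=0}^{q-1}|\chi^{(j)}|^2E_\psi .
\end{equation}
In particular, $\cP[t_0,t_1]$ is stable under multiplication by $\chi$. Here and in the next lemma, $C$ depends only on $s$ and $\lambda_1$.

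\begin{lemma}\label{lem_param}
We have $\cN[0,T]=\Gamma\,\cP[0,T]$. Every $\psi\in\cP[0,T]$ satisfies
\begin{align}
\int_0^\tau E_\psi\,dt&\leq C(1+\tau^2)\Vert L\psi\Vert_2^2\qquad\forall\tau>0,\label{local}\\
\int_\R E_\psi\,dt&\leq C\Vert L\psi\Vert_2^2\qquad\text{if }4\nmid q.\label{global}
\end{align}
\end{lemma}

The function $\psi$ plays the role of a flat output. Flatness is used in \cite{FLT} to prove the turnpike property in finite dimension.

\begin{proof}
Let $\psi_k\in H^q_{\mathrm{loc}}(\R)$ vanish for $t\leq0$, and let $u_k=(D^q-\mu_k^q)\psi_k$. For each root $\theta$ of $\theta^q=1$, set $x_\theta=\sum_{j=0}^{q-1}(\theta\mu_k)^{q-1-j}D^j\psi_k$. Then $(D-\theta\mu_k)x_\theta=u_k$. Solving this equation, and using the orthogonality of the characters of $\Z/q\Z$, we find
\begin{equation}\label{modes}
x_\theta(t)=-\int_0^te^{\theta\mu_k(r-t)}u_k(r)\,dr,\qquad
\sum_{\theta}|x_\theta|^2=q\sum_{j=0}^{q-1}|\mu_k^{q-1-j}\psi_k^{(j)}|^2 .
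\end{equation}
Suppose that $\psi_k$ has compact support. If $\Re\theta\neq0$, Plancherel's theorem gives $\Vert x_\theta\Vert_2\leq\Vert u_k\Vert_2/(\mu_1|\Re\theta|)$. If $\theta=\pm i$, which happens only when $4\mid q$, then $|x_\theta(t)|\leq\sqrt t\,\Vert u_k\Vert_2$. Summing the squares over $\theta$ and $k$ yields \eqref{local} and \eqref{global}.

Let $\psi\in\cP[0,T]$. For $g\in C_c^\infty(\Omega')$ we have, as distributions in $t$,
$$
\langle L\psi,g\rangle=D^q\langle\psi,g\rangle-\langle\psi,(-\Delta)^pg\rangle=0 .
$$
Thus $L\psi$ takes its values in $U$. The coefficients of $M\psi$ belong to $H^1(\R)$, are supported in $[0,T]$ and solve \eqref{syst} with the control $L\psi$. Hence $\Gamma\psi\in\cN[0,T]$.

Conversely, let $(y,u)\in\cN[0,T]$. Let $\psi_k$ be the solution of $(D^q-\mu_k^q)\psi_k=u_k$ that vanishes for $t\leq0$. The numbers $e^{2\pi ins}$ run over all $q$-th roots of unity. By \eqref{moments} and \eqref{modes}, all the $x_\theta$ vanish for $t\geq T$, and so does $\psi_k$. The scalar estimates above show that $\psi=\sum_k\psi_ke_k$ belongs to $L^2(\R;X)$ and that $E_\psi\in L^1(\R)$. Moreover, $\Gamma\psi=(y,u)$.

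It remains to see that $\psi$ takes its values in $U$. Its transform satisfies $(z^q-\Lambda^p)\hat\psi(z)=\hat u(z)$. Take $z=\alpha^s$ with $0<\alpha<\lambda_1$. A partial fraction decomposition gives, for $g\in C^\infty_c(\Omega')$,
$$
\int_\Omega g\,\hat\psi(\alpha^s)\,dx=-\sum_{\lambda^p=\alpha^p}\frac{H_g(\alpha^s,\lambda)}{p\,\lambda^{p-1}} .
$$
Since $p$ and $q$ are coprime, each $\lambda$ in this sum equals $e^\zeta$ with $\zeta=\log\alpha+2\pi inq/p$ for some $n\in\Z$. For this $\zeta$ we have $e^{s\zeta}=\alpha^s$, so every term vanishes by \eqref{Hzero}. The entire function $\int_\Omega g\,\hat\psi\,dx$ is therefore zero. Hence $\psi$ vanishes on $\R\times\Omega'$, as required.
\end{proof}

\subsection{Consequence: proof of Proposition \ref{prop_eq}}

Every loop $(y,u)$ satisfies
\begin{equation}\label{mean}
\int_\R u\,dt\in K_s,\qquad\int_\R y\,dt=\Lambda^{-s}\int_\R u\,dt .
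\end{equation}
The second relation follows by integrating \eqref{syst}. The first follows from Lemma \ref{lem_hidden} if $s$ is irrational. If $s=p/q$, Lemma \ref{lem_param} gives $\int u=-\Lambda^p\int\psi$, with $\int\psi\in D(\Lambda^p)\cap U=H^{2p}_0(\omega)$.

We claim that $0$ can be steered to $\Lambda^{-s}w$, with $w\in U$, if and only if $w\in K_s$. Suppose that $(y,u)$ does so. Extend it by $(0,0)$ in the past and by $(\Lambda^{-s}w,w)$ in the future. Then $(y,u)-(y,u)(\cdot-1)$ is a loop whose control has integral $w$, so $w\in K_s$.

The converse is trivial for irrational $s$. If $w=\Lambda^p\phi$ with $\phi\in H_0^{2p}(\omega)$, take a smooth $\chi$ equal to $0$ for $t\leq0$ and to $1$ for $t\geq1$. Then $\Gamma(-\chi\phi)$ is a trajectory from $0$ to $\Lambda^{-s}w$, which proves the claim. Replacing $\chi$ by $1-\chi$ gives a trajectory from $\Lambda^{-s}w$ back to $0$.

By Lemma \ref{lem_feas}, there exists $w_0\in\cE(y_0,y_1)$. Adding the equilibrium $(\Lambda^{-s}w_0,w_0)$ to the two trajectories just built shows that $w_0+K_s\subset\cE(y_0,y_1)$. If $w\in\cE(y_0,y_1)$, then $y_0$ can be steered to $\Lambda^{-s}w$ and to $\Lambda^{-s}w_0$, in the same time after waiting if necessary. The difference steers $0$ to $\Lambda^{-s}(w-w_0)$, so $w-w_0\in K_s$. \qed

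\subsection{Separation of the two endpoints}\label{sec_sep}

Choose $\tau\geq1$, a trajectory from $y_0$ to $\tilde y$ on $[0,\tau]$, and a trajectory from $\tilde y$ to $y_1$ on $[-\tau,0]$. Subtract $(\tilde y,\tilde u)$ from both and extend them by zero. This gives $a,b\in\cH$.

For $\tau\leq S\leq+\infty$, let $a_S$ be the element of least norm in $a+\cN[0,S]$, and $b_S$ that in $b+\cN[-S,0]$. For $S=+\infty$, these loop spaces are defined as the closures of the unions over finite $S$. By Pythagoras' theorem,
$$
\rho(S):=\Vert a_S-a_\infty\Vert_2^2+\Vert b_S-b_\infty\Vert_2^2=\Vert a_S\Vert_2^2-\Vert a_\infty\Vert_2^2+\Vert b_S\Vert_2^2-\Vert b_\infty\Vert_2^2 ,
$$
and $\rho(S)\to0$ as $S\to+\infty$. For compactly supported $(z,v)\in\cH$, set
$$
\ell(z,v)=\int_\R\big(\langle\tilde y-y_d,z\rangle+\langle\tilde u-u_d,v\rangle\big)\,dt .
$$
The differential of $J$ at $\tilde u$ vanishes on $K_s$. By \eqref{mean}, $\ell$ therefore vanishes on loops. Expanding the squares in \eqref{value}, we get $V_S(y_0,\tilde y)=S\tilde V+\ell(a)+\frac12\Vert a_S\Vert_2^2$, and a similar formula for $V_S(\tilde y,y_1)$. Hence
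$$
\tilde V_f(y_0)=\ell(a)+\tfrac12\Vert a_\infty\Vert_2^2,\qquad\tilde V_b(y_1)=\ell(b)+\tfrac12\Vert b_\infty\Vert_2^2 .
$$

Let $T\geq2\tau$, $a'=a_{T/2}$ and $b'=b_{T/2}(\cdot-T)$. These functions are supported in $[0,T/2]$ and $[T/2,T]$, so they are orthogonal. The trajectories from $y_0$ to $y_1$ on $[0,T]$ are the elements of $(\tilde y,\tilde u)+a'+b'+\cN[0,T]$. Let $P$ be the orthogonal projector onto $\cN[0,T]$. Then $(y_T,u_T)=(\tilde y,\tilde u)+(\mathrm{id}-P)(a'+b')$ on $[0,T]$, and
$$
2r_T=\rho(T/2)-\Vert P(a'+b')\Vert_2^2 .
$$
We have $\Vert Pa'\Vert_2^2=\Vert a_{T/2}\Vert_2^2-\Vert a_T\Vert_2^2\leq\Vert a_{T/2}\Vert_2^2-\Vert a_\infty\Vert_2^2$, and likewise for $b'$. Thus $\Vert P(a'+b')\Vert_2^2\leq2\rho(T/2)$, and
\begin{equation}\label{reduction}
|r_T|\leq\tfrac12\rho(T/2),\qquad
\Vert(\mathrm{id}-P)(a'+b')-a_\infty-b_\infty(\cdot-T)\Vert_2^2\leq8\rho(T/2).
\end{equation}

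\subsection{Proof of Theorem \ref{thm1} and of Proposition \ref{prop_traj}}\label{sec_rates}

By \eqref{reduction}, it suffices to estimate $\rho$. If $s$ is irrational, the only loop is zero and $\rho=0$. Assume from now on that $s=p/q$.

Let $\tau\leq T\leq S<+\infty$. The constants below do not depend on $T$ or $S$. Let $\mathbf n=a-a_S$ be the projection of $a$ onto $\cN[0,S]$, so that $\Vert\mathbf n\Vert_2\leq\Vert a\Vert_2$. Write $\mathbf n=\Gamma\psi$ with $\psi\in\cP[0,S]$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,+\infty)$. Then $\Gamma(\chi(\cdot/T)\psi)\in\cN[0,T]$, and \eqref{leibniz} gives
\begin{equation}\label{cut}
\Vert a_T\Vert_2^2-\Vert a_S\Vert_2^2=\dist(\mathbf n,\cN[0,T])^2\leq C\int_{T/2}^{+\infty}\Vert\mathbf n\Vert^2dt+\frac{C}{T^2}\int_{T/2}^TE_\psi\,dt .
\end{equation}

\paragraph{The case $4\nmid q$.}
Let $0<\varepsilon\leq1$ and $\phi=e^{\varepsilon t}\psi$. By \eqref{leibniz} and \eqref{global},
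$$
e^{\mp\varepsilon t}\,\Gamma(e^{\pm\varepsilon t}\phi)=\Gamma\phi+R_\pm,\qquad\Vert R_\pm\Vert_2\leq C_0\,\varepsilon\Vert\Gamma\phi\Vert_2 ,
$$
where $C_0$ depends only on $s$ and $\lambda_1$. Fix $\varepsilon$ with $C_0\varepsilon\leq1/4$. Since $a-\mathbf n$ is orthogonal to the loop $\Gamma(e^{\varepsilon t}\phi)$,
$$
\langle\Gamma\phi+R_-,\Gamma\phi+R_+\rangle_2=\langle e^{\varepsilon t}a,\Gamma\phi+R_+\rangle_2 .
$$
The left-hand side is at least $\frac7{16}\Vert\Gamma\phi\Vert_2^2$, so $\Vert\Gamma\phi\Vert_2\leq3e^\tau\Vert a\Vert_2$. Using \eqref{leibniz} and \eqref{global} again,
$$
\int_0^{+\infty}e^{2\varepsilon t}\big(\Vert\mathbf n\Vert^2+E_\psi\big)\,dt\leq C\Vert a\Vert_2^2 .
$$
Hence the right-hand side of \eqref{cut} is at most $Ce^{-\varepsilon T}\Vert a\Vert_2^2$.

\paragraph{The case $4\mid q$.}
The estimate \eqref{global} is not available, and we use a decreasing weight instead. Let $\varepsilon=1/T$, with $T$ large, and $\phi=e^{-\varepsilon t}\psi$. With $\mathcal F$ the unitary Fourier transform in time,
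$$
\Vert e^{-\varepsilon t}\mathbf n\Vert_2^2=\sum_k\int_\R m_\varepsilon(\sigma,\mu_k)\,|\mathcal F\phi_k(\sigma)|^2d\sigma ,
$$
where
$$
m_\varepsilon(\sigma,\mu)=\big(1+|\varepsilon+i\sigma+\mu|^2\big)\prod_{\theta^q=1,\ \theta\neq1}|\varepsilon+i\sigma+\theta\mu|^2 .
$$
The same formula with $m_0$ gives $\Vert\Gamma\phi\Vert_2^2$.

Let $\mu\geq\mu_1$. For the $q-2$ roots $\theta\neq\pm i$, we have $|i\sigma+\theta\mu|\geq c(\sigma^2+\mu^2)^{1/2}\geq c\mu_1$, and thus $|\varepsilon+i\sigma+\theta\mu|\geq(1-C\varepsilon)|i\sigma+\theta\mu|$. The two roots $\pm i$ contribute
$$
\big(\varepsilon^2+(\sigma+\mu)^2\big)\big(\varepsilon^2+(\sigma-\mu)^2\big)\geq(\sigma^2-\mu^2)^2+2\varepsilon^2(\sigma^2+\mu^2).
$$
For small $\varepsilon$, it follows that $m_0+c\,\varepsilon^2(\sigma^2+\mu^2)^{q-1}\leq(1+C\varepsilon)m_\varepsilon$. Therefore
\begin{equation}\label{gain}
\Vert\Gamma\phi\Vert_2^2+c\,\varepsilon^2\int_\R E_\phi\,dt\leq\Vert e^{-\varepsilon t}\mathbf n\Vert_2^2+C\varepsilon\Vert a\Vert_2^2 .
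\end{equation}

On the other hand, $\Vert a-\mathbf n\Vert_2\leq\Vert a-\Gamma\phi\Vert_2$ because $\Gamma\phi\in\cN[0,S]$. By \eqref{leibniz} and \eqref{local}, the norm of $\mathbf n-\Gamma\phi$ in $L^2(0,\tau;X\times U)$ is at most $C\varepsilon\Vert a\Vert_2$. Since $a$ is supported in $[0,\tau]$, we obtain
\begin{equation}\label{optim}
\Vert\mathbf n\Vert_2^2\leq\Vert\Gamma\phi\Vert_2^2+2\langle a,\mathbf n-\Gamma\phi\rangle_2\leq\Vert\Gamma\phi\Vert_2^2+C\varepsilon\Vert a\Vert_2^2 .
\end{equation}
Adding \eqref{gain} and \eqref{optim},
$$
\int_0^{+\infty}\big(1-e^{-2t/T}\big)\Vert\mathbf n\Vert^2dt+\frac{c}{T^2}\int_\R E_\phi\,dt\leq\frac CT\Vert a\Vert_2^2 .
$$
By \eqref{leibniz}, $E_\psi\leq CE_\phi$ on $[0,T]$. Hence the right-hand side of \eqref{cut} is at most $C\Vert a\Vert_2^2/T$.

\paragraph{End of the proof.}
Letting $S\to+\infty$ gives the same bounds for $\Vert a_T\Vert_2^2-\Vert a_\infty\Vert_2^2$. To treat $b$, change $t$ into $-t$. This replaces $D$ by $-D$ in $\Gamma$. The estimates \eqref{leibniz}, \eqref{local} and \eqref{global} hold for the new operator with the same proofs. In $m_\varepsilon$, $\mu$ becomes $-\mu$, which does not affect the inequalities above. Thus $\rho(T)=\mathrm{O}(e^{-\varepsilon T})$ if $4\nmid q$, and $\rho(T)=\mathrm{O}(1/T)$ if $4\mid q$. We conclude by \eqref{reduction}, with $\nu=\varepsilon/2$ in the first case. \qed

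\subsection{Proof of Proposition \ref{prop_slope}}

(a) Let $G:U\to X$ be the restriction of $\Lambda^{-s}$. Then $\bar u=(\mathrm{id}+G^*G)^{-1}(u_d+G^*y_d)$, so $(y_d,u_d)\mapsto\bar u$ is linear, continuous and onto $U$. By strict convexity, $\tilde V=\bar V$ if and only if $\bar u\in\cE(y_0,y_1)$. This set is a proper closed affine subspace of $U$ and does not depend on $(y_d,u_d)$. The claim follows.

(b) By Theorem \ref{thm1}, $\gamma(s)=\min_{K_s}J$, where
$$
J(w)=\tfrac12\Vert u_d\Vert^2-\langle u_d,w\rangle+\tfrac12\big(\Vert w\Vert^2+\Vert\Lambda^{-s}w\Vert^2\big).
$$
Thus $\gamma(s)=\frac12\Vert u_d\Vert^2$ for irrational $s$. Let $\beta_p$ be the distance from $u_d$ to $\{h\in U\mid\Delta^ph=0\}$, which is the norm of the projection of $u_d$ onto $K_{p/q}$. For $s=p/q$, we get
$$
\frac{\beta_p^2}{2(1+\lambda_1^{-2s})}\leq\frac12\Vert u_d\Vert^2-\gamma(s)\leq\frac{\beta_p^2}{2}.
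$$
By assumption $\beta_p>0$ for all $p$. Since polynomials are dense in $U$, $\beta_p\to0$ as $p\to+\infty$. When rational numbers $s'\neq s$ tend to $s>0$, their numerators tend to infinity. Hence, for every $s\in(0,1/2]$, $\gamma(s')\to\frac12\Vert u_d\Vert^2$ as $s'\to s$ with $s'\in(0,1/2]\setminus\{s\}$. This limit equals $\gamma(s)$ exactly when $s$ is irrational. \qed

\section{An additional result: a lower bound for the remainder}\label{sec_lower}

\subsection{Setting and main result}

In this section $s=p/q\leq1/2$ with $4\mid q$, so that $s<1/2$. We take $y_d=0$, $u_d=0$, $y_0=0$, and a state $y_1$ that is reachable from $0$ in time $1$. The pair $(0,y_1)$ is feasible, $(\tilde y,\tilde u)=(0,0)$ and $\tilde V=\bar V=0$. The leading term of \eqref{expected} is thus correct here, and
$$
r_T=V_T(0,y_1)-\lim_{S\to+\infty}V_S(0,y_1)
$$
is nonnegative and nonincreasing for $T\geq1$.

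\begin{theorem}\label{thm2}
In this setting, let $\delta$ be any positive function such that $\delta(T)\to0$ as $T\to+\infty$. There exists $y_1$, reachable from $0$ in time $1$, such that
$$
r_T\geq\frac{\delta(T)}{T}\qquad\text{for all large }T .
$$
\end{theorem}

\begin{remark}
Since $-i$ is a $q$-th root of unity, \eqref{moments} shows that the control of every loop satisfies
\begin{equation}\label{schrodinger}
\int_\R e^{-it\Lambda^s}u(t)\,dt=0 .
\end{equation}
Prescribing the final state of the heat equation thus also prescribes the final state of the conservative equation $\dot x=i\Lambda^sx+u$, started from $0$ and driven by the same control. Its group velocity at frequency $n$ is of order $n^{2s-1}$, so high-frequency wave packets stay in $\omega$ for a long time. The proof shows that creating such a packet in time $T$ costs about $1/T$.
\end{remark}

\subsection{Proof of Theorem \ref{thm2}}

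For $v\in L^2(-1,0;U)$, let $b(v)\in\cH$ be the trajectory on $[-1,0]$ that starts from $0$ with control $v$, extended by zero. Let $b_T(v)$ and $b_\infty(v)$ be as in Section \ref{sec_sep}. The map $W_T:v\mapsto b_T(v)-b_\infty(v)$ is linear and bounded. If $y_1$ is the final state of $b(v)$, then for $T\geq1$,
\begin{equation}\label{rW}
2r_T=\Vert W_Tv\Vert_2^2=\Vert b_T(v)\Vert_2^2-\Vert b_\infty(v)\Vert_2^2 .
\end{equation}

\paragraph{Wave packets.}
Fix real functions $\varphi\in C^\infty_c(\omega)$ and $\kappa\in C_c^\infty(-1,0)$ with $\Vert\varphi\Vert=1$ and $\int\kappa=1$. For $n\geq1$, set
$$
f_n(x)=e^{inx_1}\varphi(x),\qquad\sigma_n=n^{2s},\qquad v_n(t)=\Re\big(\kappa(t)e^{i\sigma_nt}f_n\big).
$$
The sequence $(v_n)$ is bounded and tends weakly to $0$. For each integer $j\geq1$, we have $\Vert(\Lambda^j-n^{2j})f_n\Vert=\mathrm{O}(n^{2j-1})$. Since $|\lambda^s-n^{2s}|\leq n^{2s-2}|\lambda-n^2|$ for $\lambda\geq0$,
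\begin{equation}\label{quasimode}
\Vert(\Lambda^s-\sigma_n)f_n\Vert=\mathrm{O}(n^{2s-1})\longrightarrow0 .
\end{equation}
The same holds for $\overline{f_n}$.

\paragraph{The cost in a fixed time.}
Fix $T\geq1$, and let $u$ be the control of $b_T(v_n)$. It is supported in $[-T,0]$ and differs from $v_n$ by the control of a loop. By \eqref{schrodinger} and \eqref{quasimode}, as $n\to+\infty$,
\begin{align*}
\int_{-T}^0e^{-it\Lambda^s}u\,dt=\int_{-1}^0e^{-it\Lambda^s}v_n\,dt
&=\frac{f_n}2+\frac{\overline{f_n}}{2}\int_{-1}^0\kappa(t)e^{-2i\sigma_nt}dt+\mathrm{o}(1)\\
&=\frac{f_n}2+\mathrm{o}(1).
\end{align*}
The left-hand side has norm at most $\sqrt T\,\Vert u\Vert_2$. Hence
\begin{equation}\label{fixed}
\liminf_{n\to+\infty}\Vert b_T(v_n)\Vert_2^2\geq\frac1{4T}.
\end{equation}

\paragraph{The cost in free time.}
Fix $S\geq1$, and set $\kappa_S(t)=S^{-1}\kappa(t/S)$ and $\chi(t)=\int_{-\infty}^t(\kappa-\kappa_S)$. The function $\chi$ is supported in $[-S,0]$, so
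$$
\psi_n=\Re\left(\frac{\chi(t)e^{i\sigma_nt}f_n}{q\,(i\sigma_n)^{q-1}}\right)\in\cP[-S,0].
$$
Since $4\mid q$, we have $L=\partial_t^q-\Lambda^p$ and $(i\sigma_n)^q=n^{2p}$. The Leibniz formula gives, in $L^2(\R;U)$,
$$
L\psi_n=\Re\big(\chi'e^{i\sigma_nt}f_n\big)+\mathrm{O}(\sigma_n^{-1})+\mathrm{O}(n^{2p-1}\sigma_n^{1-q}).
$$
As $n^{2p-1}\sigma_n^{1-q}=n^{2s-1}\to0$, we obtain $v_n-L\psi_n=\Re(\kappa_Se^{i\sigma_nt}f_n)+\mathrm{o}(1)$.

On $[-S,0]$, the pair $b(v_n)-\Gamma\psi_n$ is the trajectory starting from $0$ with this control. By Young's inequality, the $L^2$ norm of its state is at most $\mu_1^{-1}$ times that of its control. Therefore
$$
\limsup_{n\to+\infty}\Vert b_\infty(v_n)\Vert_2^2\leq(1+\mu_1^{-2})\frac{\Vert\kappa\Vert_2^2}{S}.
$$
Since $S$ is arbitrary, $b_\infty(v_n)\to0$. Together with \eqref{rW} and \eqref{fixed}, this gives
\begin{equation}\label{Wlower}
\liminf_{n\to+\infty}\Vert W_Tv_n\Vert_2^2\geq\frac1{4T}\qquad\forall T\geq1 .
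\end{equation}

\paragraph{A single final state.}
We finish with a gliding hump construction, of the kind used to produce slowly decaying orbits of operators (see \cite{Muller}). Choose integers $1\leq N_1<N_2<\cdots$ such that $\delta(T)\leq4^{-j}/32$ for $T\geq N_j$. Set $w_0=0$ and $w_j=w_{j-1}+2^{-j}v_{n_j}$, where $n_j$ is so large that
$$
\Vert W_Nw_j\Vert_2^2\geq\Vert W_Nw_{j-1}\Vert_2^2+\frac{4^{-j}}{8N}\qquad\text{for }N=1,\dots,N_{j+1}.
$$
This is possible by \eqref{Wlower}, because the cross terms $\langle W_Nw_{j-1},W_Nv_n\rangle_2$ tend to $0$ as $n\to+\infty$.

The sequence $(w_j)$ converges to some $v\in L^2(-1,0;U)$. For $N\leq N_{j+1}$, the steps after the $j$-th do not decrease the norm of the image under $W_N$, so $\Vert W_Nv\Vert_2^2\geq4^{-j}/(8N)$. Let $y_1$ be the final state of $b(v)$. For $T\in[N_j,N_{j+1}]$, the integer $N=\lceil T\rceil$ satisfies $N\leq\min(2T,N_{j+1})$, and hence
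$$
r_T\geq r_N\geq\frac{4^{-j}}{16N}\geq\frac{4^{-j}}{32T}\geq\frac{\delta(T)}{T}.
$$
This proves Theorem \ref{thm2}. \qed

\section{Conclusion}

The fixed-endpoint expansion \eqref{expected} does not extend to the class of systems for which \cite{ATZ} proves the free-endpoint one, even if one adds exponential stability, approximate controllability in any time and feasibility of the endpoints. For the equation \eqref{syst} with $s\leq1/2$, we have found the expansion that holds instead, for every feasible pair. For rational $s$, the numerator determines the constraints of the static problem. The denominator determines whether the remainder is always exponentially small or has the optimal rate $1/T$.

The threshold $1/2$ is exact for the change in the leading term. For $s>1/2$ the system is null controllable \cite{Miller}, so any two equilibria can be joined. Lemma \ref{lem_feas} and Section \ref{sec_sep} then apply with $K_s$ replaced by $U$, and the leading coefficient is $\bar V$.

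\paragraph{Keeping the group assumption}
Group generation alone does not restore the leading term. Consider $\dot y=(i\Lambda^s-1)y+u$ in the complex spaces $X$ and $U$, with $s\in(0,1/2)$ irrational. The free dynamics is an exponentially stable group. The proof of Lemma \ref{lem_hidden} applies with $\hat u(z)=\int_0^Te^{t(1-iz)}u(t)\,dt$, because for $s<1/2$ it only needs a bound by $Ce^{T|z|}$. The only loop is therefore zero. For $y_d=0$ and $u_d\neq0$, we get $V_T(0,0)=\frac T2\Vert u_d\Vert^2$, while $\bar V<\frac12\Vert u_d\Vert^2$.

\paragraph{Other weights and other operators}
Proposition \ref{prop_eq} and Lemma \ref{lem_param} do not involve the cost. The proof of the $\mathrm{O}(1/T)$ bound in Section \ref{sec_rates} uses that the cost is diagonal in the basis $(e_k)$, and we do not know whether this bound holds for the general weights $Q$ and $R$ of \cite{ATZ}. We have also used that $\Lambda^s$ is a function of a local operator. The restricted fractional Laplacian, with exterior Dirichlet condition, is not covered by our argument, and we leave this case open.

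\end{document}
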